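# How well can a Lipschitz stochastic approximation algorithm with a given step size and dimension track a jump Markov optimum?

Claude

*Autonomous unpublished manuscript*

**Abstract** A stochastic approximation algorithm with a small step size is commonly held to be unable to follow an optimum that jumps as a fast Markov chain. This paper finds the exact limit. Consider all recursions in $\mathbb R^d$ with step size $\mu$, an $L$-Lipschitz update ($\mu L<1$), and bounded second moments, driven by a stationary irreducible finite chain and by independent noise. Let the estimate be any continuous function of the current iterate. For every such $\mu$ and $d$, the infimum of the long-run error is $D\big(d\log\frac1{1-\mu L}\big)$, where $D$ is a single-letter distortion-rate function of the chain. The infimum is approached by gradient descent on periodically varying, strongly convex functions that depend on the current state of the chain and have condition number arbitrarily close to one. For distinct optima, the mean square error can be made arbitrarily small if and only if $d\log\frac1{1-\mu L}$ is at least the entropy rate. When only noisy observations are available and the iteration is nonexpansive, we characterize the least error through reversible finite-state machines. It again depends on the dimension and the step size only through the same number.

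**Keywords** Stochastic approximation · Markov switching · Tracking · Lower bound · Rate distortion

**Mathematics Subject Classification** 62L20 · 60J10 · 94A34 · 93E11

## 1 Introduction

### 1.1 Motivation

Yin, Ion, and Krishnamurthy [17] studied the recursion
$$x_{n+1}=x_n+\mu f(x_n,\xi_n,\theta_n),$$
where $\xi_n$ is noise and $\theta_n$ is a finite Markov chain with transition matrix $P+\varepsilon Q$. Their matrix $P$ is irreducible and aperiodic, and $\mu\ll\varepsilon$. They showed that the chain is averaged out of the limit differential equation. From this they argued that stochastic approximation (SA) cannot follow the sample path of a fast chain, and they read the result as a fundamental limit for least mean squares (LMS) channel estimation [17, Sects. 1.1 and 6.2].

An averaging theorem does not settle where such a limit lies. It fixes $f$ and the dimension while $\mu\to0$, and it takes the iterate itself as the estimate. A designer may amplify the fluctuations of the iterate, add auxiliary coordinates, or choose a nonlinear $f$ suited to the step size. We ask for the least error when all of this is allowed and only the dimension $d$, the step size $\mu$, and the Lipschitz constant $L$ of $f$ are prescribed.

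For $\mu L<1$, put
$$C=d\log\frac1{1-\mu L}. \tag{1.1}$$
Theorem 1 shows that, over recursions with bounded second moments and estimates continuous in the iterate, the least long-run value of a loss $\ell$ is
$$D(C)=\inf\{E\ell(\theta_0,U):\ I(\theta_0;U\mid\theta_1)\le C\}.$$
Here $U$ is a randomized function of $\theta_0$. No limit in $\mu$ or $\varepsilon$ is taken. Three consequences for the mean square error show how far the conclusion of [17] extends.

- A chain with entropy rate $\bar H$ and distinct optima can be tracked with arbitrarily small error exactly when $C\ge\bar H$. Thus any step size will do, at the price of about $\bar H/(\mu L)$ coordinates.
- For a fixed symmetric two-state chain observed without noise, rescaled LMS is optimal among scalar algorithms up to $O(\mu^2)$.
- If that chain flips with probability $\varepsilon\to0$ and $\mu=\kappa\varepsilon$, linearly rescaled LMS has limiting error $2/(2+\kappa)$. The limiting optimum over scalar algorithms with the same $\mu L$ is asymptotic to $4e^{-\kappa}$ for large $\kappa$.

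The harder half of the theorem is the construction. A map $x\mapsto x+\mu f(x)$ is close to a translation, and on the line it preserves order. We show that such maps can nevertheless simulate any reversible finite-state machine, with negligible loss in rate and accuracy.

### 1.2 Perspective

*Tracking by stochastic approximation.* The theory in [10] and the regime-switching results in [17–19] give error bounds and weak limits for specified algorithms. Recent work gives finite-time bounds for drifting fixed points [7], minimax lower bounds under variation budgets [13], and lower bounds for tracking from quantized messages [8]. In our problem the data may reveal $\theta_n$ exactly, and the iterate has unlimited precision. The obstacle is the slowness of the recursion alone. We know of no earlier determination of the optimal error under this constraint.

*Information and contraction.* The quantity $I(\theta_0;U\mid\theta_1)=I(\theta_0;U)-I(\theta_1;U)$ is the nonpredictive information of Still, Sivak, Bell, and Crooks [15], who related it to thermodynamic dissipation. Related inequalities for sensors appear in [2,3]. The function $D$ is the inverse of Steinberg's common-reconstruction rate function [14], with the *next* state of the chain as side information.

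Bounding information by a rate of volume change is familiar from data-rate theorems [12]. For independent inputs and conformal contractions, a stationary form of our information inequality follows from the dimension formula of Feng and Hu [6]. Our proof needs neither contraction nor stationary iterates. It rests on the entropic Kneser–Poulsen theorem of Aishwarya and Li [1].

*Context of the construction.* We use bits-back coding with asymmetric numeral systems [5,16], the notion of a cascade of automata [9], and Lax's method of approximating a map by a permutation of cubes [11]. Automata represented by one fixed code under stable convex gradient steps must be aperiodic [20]. This does not conflict with our simulation, which uses finite blocks and a code that changes with time.

### 1.3 Outline

Sect. 2 formulates the problem and states the main theorem. Sect. 3 proves the lower bound, and Sect. 4 constructs algorithms that approach it. Sect. 5 treats noisy observations. Sect. 6 works out examples and discusses what remains open.

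## 2 Problem formulation and main result

This section defines the function $D$ and the class of algorithms. Logarithms are natural. We write $H$, $h$, $I$, and $\mathrm{KL}$ for entropy, differential entropy, mutual information, and relative entropy, and we use their standard properties [4].

### 2.1 Markov chain and loss

**(A1)** $\{\theta_n\}$ is a stationary irreducible Markov chain on $\mathcal M=\{1,\dots,m_0\}$, with transition matrix $(p_{ij})$ and stationary distribution $\nu$.

The stationary chain with matrix $P+\varepsilon Q$ in [17] satisfies (A1) for all small $\varepsilon$.

Throughout, estimates lie in a compact convex subset $\mathcal A$ of a Euclidean space. The loss $\ell:\mathcal M\times\mathcal A\to[0,\ell_*]$ is continuous in its second argument. The main example is the *quadratic loss* $\ell(i,a)=|a-a_i|^2$, where $a_i$ is the optimum in regime $i$ and $\mathcal A$ is the convex hull of the $a_i$. The probability of misidentifying the regime is also covered, by taking $\mathcal A$ to be the simplex of randomized guesses.

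A *test channel* is a family $W=(W_i)_{i\in\mathcal M}$ of probability measures on $\mathcal A$. Let $U$ have conditional law $W_{\theta_0}$ given $(\theta_0,\theta_1)$. Its law given $\theta_1=j$ is $\overline W_j=\sum_i\nu_ip_{ij}W_i/\nu_j$, and
$$I(\theta_0;U\mid\theta_1)=\sum_{i,j}\nu_ip_{ij}\,\mathrm{KL}(W_i\,\|\,\overline W_j). \tag{2.1}$$
For $c\ge0$, define
$$D(c)=\inf_W\{E\ell(\theta_0,U):\ I(\theta_0;U\mid\theta_1)\le c\}. \tag{2.2}$$

**Lemma 1** *Assume* (A1).

(i) *$D$ is nonincreasing and convex, and it is continuous on $(0,\infty)$.*

(ii) *For $c,\delta>0$, there is a test channel on a finite set $\mathcal U\subset\mathcal A$, with every $W_i(u)$ positive and rational, such that $I(\theta_0;U\mid\theta_1)<c$ and $E\ell(\theta_0,U)<D(c)+\delta$.*

*Proof* The loss is linear in $W$. Expression (2.1) is convex in $W$ by joint convexity of relative entropy. This gives (i).

By continuity of $D$ at $c$, some channel satisfies both strict inequalities in (ii). Quantize its output finely. This does not increase the information and changes the loss arbitrarily little. On a finite alphabet both quantities are continuous in $W$, so a small perturbation makes the entries positive and rational. □

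### 2.2 Algorithms and their tracking error

Fix an integer $d\ge1$ and numbers $\mu,L>0$ with $\mu L<1$. Put $\lambda=1-\mu L$, so that $C=d\log(1/\lambda)$. An algorithm is a recursion
$$x_{n+1}=x_n+\mu f(x_n,\xi_n,\theta_n),\qquad x_n\in\mathbb R^d, \tag{2.3}$$
together with a *readout* $g:\mathbb R^d\to\mathcal A$. Its error over the horizon $T$ is
$$\mathcal E_T=\frac1T\sum_{n=0}^{T-1}E\ell\big(\theta_n,g(x_{n+1})\big). \tag{2.4}$$

**(A2)** The algorithm has the following properties.

(a) $f$ is measurable, and $f(\cdot,\xi,i)$ is $L$-Lipschitz for every $\xi$ and $i$.

(b) The $\xi_n$ take values in a Euclidean space, and $\Xi=(x_0,\xi_0,\xi_1,\dots)$ is independent of $\{\theta_n\}$.

(c) $\sup_nE|x_n|^2<\infty$.

(d) $g$ is continuous.

The noise need not be stationary or mixing. In particular, $\xi_n$ may contain $n$, so time-varying updates are included.

We call an algorithm a *$\delta$-gradient algorithm*, for $0<\delta<1$, if it has the following special form.

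- $\xi_n$ is a clock: it advances by one modulo a fixed period, from an independent uniform initial value.
- $f=-\nabla_xF$, where $F(\cdot,\xi,i)$ belongs to a finite family of $C^\infty$ functions whose Hessians have all eigenvalues in $[(1-\delta)L,L]$.
- $g$ is Lipschitz.

Such an algorithm iterates finitely many strict contractions. Its iterates are therefore bounded, and (A2) holds for every deterministic $x_0$.

**Theorem 1** *Assume* (A1), *and let $d\ge1$ and $0<\mu L<1$.*

(i) *Every algorithm satisfying* (A2) *has $\liminf_{T\to\infty}\mathcal E_T\ge D(C)$.*

(ii) *For every $\delta\in(0,1)$, there is a $\delta$-gradient algorithm with $\limsup_{T\to\infty}\mathcal E_T\le D(C)+\delta$ for every $x_0\in\mathbb R^d$.*

**Remark 1** Some regularity of the readout is necessary. Take $x_0=0$ and $x_{n+1}=(1-\mu)x_n+\mu\theta_n$ with $\mu$ transcendental. Then $x_{n+1}/\mu=\sum_{j\le n}(1-\mu)^j\theta_{n-j}$ determines the whole past, so a merely measurable readout recovers $\theta_n$ exactly.

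## 3 Lower bound

We first bound the information in a slightly blurred iterate. We then use the continuity of the readout to remove the blur.

### 3.1 An information inequality

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, independent of all other variables. We use the following result.

**Lemma 2** (Aishwarya and Li [1, Theorem 1.7]) *For every random vector $X$ in $\mathbb R^d$, every $1$-Lipschitz map $\Lambda:\mathbb R^d\to\mathbb R^d$, and every $\sigma>0$,*
$$h(\Lambda(X)+\sigma Z)\le h(X+\sigma Z).$$

**Proposition 1** *Under* (A1) *and* (A2), *for all $\sigma>0$ and $T\ge1$,*
$$\sum_{n=0}^{T-1}I(\theta_n;x_{n+1}+\sigma Z\mid\theta_{n+1})\le TC+\frac d2\log\Big(1+\frac{E|x_T|^2}{d\sigma^2}\Big). \tag{3.1}$$

*Proof* Define
$$J_n(\sigma)=h(x_n+\sigma Z\mid\theta_n,\Xi)-h(\sigma Z),\qquad I_n(\sigma)=I(\theta_n;x_{n+1}+\sigma Z\mid\theta_{n+1},\Xi).$$
Given $\Xi$, the iterate $x_n$ takes at most $m_0^n$ values. Hence these quantities are finite, and $J_0=0$.

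Given $(\theta_n,\Xi)$, the state $\theta_{n+1}$ is independent of $(x_{n+1},Z)$. Therefore
$$h(x_{n+1}+\lambda\sigma Z\mid\theta_{n+1},\Xi)=I_n(\lambda\sigma)+h(x_{n+1}+\lambda\sigma Z\mid\theta_n,\Xi). \tag{3.2}$$

Once $(\theta_n,\Xi)$ is fixed, so is the map $\Phi(x)=x+\mu f(x,\xi_n,\theta_n)$. It is a bijection by the contraction principle, and $|\Phi(x)-\Phi(x')|\ge\lambda|x-x'|$. Thus $\lambda\Phi^{-1}$ is $1$-Lipschitz, and it sends $x_{n+1}$ to $\lambda x_n$. By Lemma 2, the last term of (3.2) is at least $h(\lambda x_n+\lambda\sigma Z\mid\theta_n,\Xi)$. Subtracting $h(\lambda\sigma Z)$ gives
$$J_{n+1}(\lambda\sigma)\ge I_n(\lambda\sigma)+J_n(\sigma). \tag{3.3}$$

Apply (3.3) with $\lambda^n\sigma$ in place of $\sigma$ and sum over $n$. Since $I_n(\cdot)$ is nonincreasing by data processing,
$$\sum_{n<T}I_n(\sigma)\le J_T(\lambda^T\sigma)\le\frac d2\log\Big(1+\frac{E|x_T|^2}{d\lambda^{2T}\sigma^2}\Big).$$
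The second inequality is the Gaussian maximum-entropy bound, and its right side is at most that of (3.1). Finally, $\Xi$ is independent of the chain, so
$$I(\theta_n;x_{n+1}+\sigma Z\mid\theta_{n+1})\le I(\theta_n;x_{n+1}+\sigma Z,\Xi\mid\theta_{n+1})=I_n(\sigma).\qquad\square$$

### 3.2 From information to error

*Proof of Theorem 1(i).* For $s>0$, let
$$\chi(s)=\sup_nE\max_{i\in\mathcal M}\ \sup_{|v|\le s}\big|\ell(i,g(x_n+v))-\ell(i,g(x_n))\big|. \tag{3.4}$$
The sequence $\{x_n\}$ is tight by (A2)(c). Each $\ell(i,g(\cdot))$ is bounded and is uniformly continuous on compact sets. Hence $\chi(s)\to0$ as $s\to0$.

The variable $U_n=g(x_{n+1}+\sigma Z)$ is conditionally independent of $\theta_{n+1}$ given $\theta_n$, so it defines a test channel. By data processing,
$$E\ell(\theta_n,U_n)\ge D\big(I(\theta_n;x_{n+1}+\sigma Z\mid\theta_{n+1})\big).$$
Average over $n$, and use Jensen's inequality and Proposition 1. For fixed $\sigma$, this yields
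$$\mathcal E_T+\chi(\sqrt\sigma)+\ell_*\Pr(|Z|>\sigma^{-1/2})\ge D\big(C+O(1/T)\big).$$
Let $T\to\infty$ and then $\sigma\to0$. Since $D$ is continuous at $C>0$, the assertion follows. □

## 4 Algorithms that approach the bound

The construction has three steps. We realize a test channel by a reversible finite-state machine. We then replace that machine by one that only adds to its registers. Finally, we store the registers as digits of the iterate. The last two steps do not use the Markov property, and we state them in the generality needed in Sect. 5.

**(A3)** $\{(\theta_n,y_n)\}$ is stationary, with $\theta_n\in\mathcal M$ and observations $y_n$ in a Euclidean space.

Under (A3), an algorithm uses $f(x_n,\xi_n,y_n)$ in (2.3), and (A2)(b) requires $\Xi$ to be independent of $\{(\theta_n,y_n)\}$. Theorem 1 concerns the case $y_n=\theta_n$.

### 4.1 Reversible machines

A *machine* of length $k$ consists of a finite set $S$, an initial state $s_\circ\in S$, permutations $\pi_n(y)$ of $S$ that are measurable in $y$, and output maps $o_n:S\to\mathcal A$, for $0\le n<k$. It runs by
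$$s_0=s_\circ,\qquad s_{n+1}=\pi_n(y_n)s_n.$$
Its *rate* is $k^{-1}\log|S|$, and its *error* is $k^{-1}\sum_{n<k}E\ell(\theta_n,o_n(s_{n+1}))$.

Two machines can be run in succession on the product of their state sets. By stationarity, the resulting rate and error are the length-weighted averages of the original ones. In particular, repetition makes a machine arbitrarily long without changing its rate or error.

**Lemma 3** *Assume* (A1) *and $y_n=\theta_n$. For all $c,\delta>0$, some machine has rate less than $c$ and error less than $D(c)+\delta$.*

*Proof* Take $\mathcal U$ and $W$ from Lemma 1(ii). By (2.1), there are positive rational probability vectors $V_j$, close to $\overline W_j$, such that
$$c':=E\log\frac{W_{\theta_0}(U)}{V_{\theta_1}(U)}\in[0,c).$$
Let $M$ be a common denominator, and put $w_i=MW_i$ and $v_i=MV_i$.

Order $\mathcal U$. For a vector $w$ of positive integers indexed by $\mathcal U$ and summing to $M$, define a bijection $b_w:\mathcal U\times\mathbb N_0\to\mathbb N_0$ by
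$$b_w(u,\zeta)=M\Big\lfloor\frac{\zeta}{w(u)}\Big\rfloor+\sum_{u'<u}w(u')+\big(\zeta\bmod w(u)\big).$$
The first component of $b_w^{-1}(j)$ depends only on $j\bmod M$, and it equals $u$ for exactly $w(u)$ residues.

Let $R_\tau$ be the permutation of $\mathbb N_0$ that adds $\tau$, modulo $M$, to the last base-$M$ digit. Take independent uniform residues $\tau_0,\tau_1,\dots$, independent of the chain. Starting from any $u_{-1}$ and from $\zeta_{-1}=0$, set
$$(u_n,\zeta_n)=b_{w_{\theta_n}}^{-1}\circ R_{\tau_n}\circ b_{v_{\theta_n}}(u_{n-1},\zeta_{n-1}). \tag{4.1}$$
For given $(\theta_n,\tau_n)$, this update is a permutation of $\mathcal U\times\mathbb N_0$.

The last digit after $R_{\tau_n}$ is uniform, given the entire chain and the earlier residues. Hence, given the chain, the $u_n$ are independent with laws $W_{\theta_n}$. So $\{(\theta_n,u_n)\}_{n\ge0}$ is a stationary irreducible finite chain, and $E\ell(\theta_n,u_n)=E\ell(\theta_0,U)$.

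Next we bound $\zeta_n$. Since $R_\tau$ leaves the higher digits unchanged,
$$\lfloor\zeta_n/w_{\theta_n}(u_n)\rfloor=\lfloor\zeta_{n-1}/v_{\theta_n}(u_{n-1})\rfloor.$$
Consequently
$$\zeta_n\le\frac{W_{\theta_n}(u_n)}{V_{\theta_n}(u_{n-1})}\,\zeta_{n-1}+M.$$
Iteration gives
$$\zeta_n\le M\sum_{j=0}^ne^{A_n-A_j},\qquad\text{where}\quad A_n=\sum_{j=1}^n\log\frac{W_{\theta_j}(u_j)}{V_{\theta_j}(u_{j-1})}.$$
By the ergodic theorem, $A_n/n\to c'$ almost surely. Therefore $\max_{n<k}|A_n-nc'|=o(k)$ and $\max_{n<k}\zeta_n\le e^{kc'+o(k)}$ almost surely.

Fix $c''\in(c',c)$ and let $S=\mathcal U\times\{\zeta\in\mathbb N_0:\zeta\le e^{kc''}\}$. The probability that (4.1) leaves $S$ within $k$ steps tends to zero. Restrict each update to those points of $S$ that it maps into $S$, and extend this injection to a permutation of $S$. Use $u$ as the output.

For large $k$, the rate is less than $c$, and the error averaged over $\tau_0,\dots,\tau_{k-1}$ is less than $D(c)+\delta$. Some fixed choice of these residues does at least as well as the average. □

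### 4.2 Replacing permutations by counters

One SA step cannot carry out an arbitrary permutation. It can, however, add to a fine digit an amount determined by the coarser digits. We now show that such additions suffice.

Fix a machine of length $k$ and error $e$. Identify $S$ with $\{0,\dots,|S|-1\}$, and let $G$ be its symmetric group. For an integer $m\ge1$, put
$$N=mk,\qquad r=\lceil\sqrt N\rceil,\qquad q=r+m.$$
Let $B_l=N+1$ for $l\le r$ and $B_l=|S|$ for $r<l\le q$. Define
$$\mathcal Z=\prod_{l=1}^q\{0,\dots,B_l-1\},\qquad \pi^{(n)}=\pi_{n\bmod k}(y_n).$$

**Lemma 4** *Assume* (A3). *There are maps $\Delta_{n,\pi}:\mathcal Z\to\mathcal Z$ and $O_n:\mathcal Z\to\mathcal A$, for $0\le n<N$ and $\pi\in G$, with the following properties.*

(a) *The $l$th component of $\Delta_{n,\pi}(z)$ depends on $z$ only through $z_1,\dots,z_{l-1}$.*

(b) *For every input sequence, the recursion*
$$z^{(0)}=0,\qquad z^{(n+1)}=z^{(n)}+\Delta_{n,\pi^{(n)}}(z^{(n)}),$$
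*with ordinary integer addition, stays in $\mathcal Z$ up to time $N$.*

(c) *The outputs satisfy*
$$\frac1N\sum_{n<N}E\ell\big(\theta_n,O_n(z^{(n+1)})\big)\le e+\ell_*N(1-1/|G|)^r.$$

*Proof* Write $z=(t_1,\dots,t_r,\hat s_0,\dots,\hat s_{m-1})$. For elements $\alpha_1,\dots,\alpha_r\in G$, to be chosen below, put
$$\gamma_l(t)=\alpha_1^{t_1}\cdots\alpha_l^{t_l},\qquad\gamma_0=\mathrm{id},\qquad\gamma=\gamma_r.$$
Say that the index $l\le r$ *fits* $(t,\pi)$ if
$$\gamma_{l-1}(t)^{-1}\,\pi\,\gamma_{l-1}(t)=\alpha_l. \tag{4.2}$$
If $l$ fits, increasing $t_l$ by one changes $\gamma(t)$ into $\pi\gamma(t)$.

Define $\Delta_{n,\pi}$ by two rules, both evaluated at the old value of $t$.

- Add one to the counter $t_l$ with the smallest fitting index, if there is one.
- If $n=bk$, add $\gamma(t)^{-1}s_\circ$ to the register $\hat s_b$.

Property (a) follows from (4.2). Each counter increases at most $N$ times, and each $\hat s_b$ is written once, starting from zero. This proves (b).

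For $bk\le n<(b+1)k$, let $O_n(z)=o_{n-bk}(\gamma(t)\hat s_b)$. Suppose that some index fits at every step. Then, after step $n$,
$$\gamma(t^{(n+1)})\hat s_b=\pi^{(n)}\cdots\pi^{(bk)}\gamma(t^{(bk)})\gamma(t^{(bk)})^{-1}s_\circ=\pi^{(n)}\cdots\pi^{(bk)}s_\circ.$$
On this event, the outputs are those of the original machine restarted every $k$ steps.

Now choose the $\alpha_l$ independently and uniformly in $G$, and fix the inputs. By induction on $l$, the elements $\alpha_1,\dots,\alpha_l$ determine the whole history of $t_1,\dots,t_l$. They also determine the steps at which each of the indices $1,\dots,l$ fits.

At any fixed step, the left side of (4.2) is therefore determined by $\alpha_1,\dots,\alpha_{l-1}$. Given these, $l$ fits with probability $1/|G|$. Hence no index fits at that step with probability $(1-1/|G|)^r$.

Take a union bound over the $N$ steps and average over the inputs. This proves (c) on average over the $\alpha_l$, and hence for some fixed choice of them. □

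**Remark 2** The counters have $(N+1)^r=e^{o(N)}$ states, so they add nothing to the asymptotic rate. All of the rate is spent on the registers $\hat s_b$, each of which is written only once.

### 4.3 Embedding in a gradient algorithm

**Proposition 2** *Assume* (A3), *and suppose some machine has rate less than $C$ and error $e$. For every $\delta\in(0,1)$, there is a $\delta$-gradient algorithm with $\limsup_T\mathcal E_T\le e+\delta$ for every $x_0\in\mathbb R^d$.*

*Proof* *Step 1: parameters.* For $\Gamma\ge32$, put $\eta=8/\Gamma$ and $\beta=\lambda/(1-\eta)$. Fix $\Gamma$ so large that the rate of the machine is less than $d\log(1/\beta)$ and
$$\beta(1+\eta)\le1-(1-\delta)\mu L. \tag{4.3}$$
Lengthen the machine by repetition until $\log(\Gamma|S|)<kd\log(1/\beta)$. With $k$ and $S$ now fixed, take $m$ in Lemma 4 so large that
$$\ell_*N(1-1/|G|)^r\le\delta,\qquad\prod_{l=1}^q(\Gamma B_l)\le\beta^{-dN}. \tag{4.4}$$
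The second condition can be met because $r\log(\Gamma(N+1))=o(m)$.

*Step 2: registers as digits.* Define
$$\omega_0=1,\qquad\omega_l=\frac{\omega_{l-1}}{\Gamma B_l},\qquad\langle z\rangle=\sum_{l=1}^qz_l\omega_l.$$
Then $\beta^{dN}\le\omega_q\le1/32$, and
$$\sum_{j>l}B_j\omega_j\le2\omega_l/\Gamma\qquad(0\le l\le q). \tag{4.5}$$
In particular, $0\le\langle z\rangle\le1/16$ on $\mathcal Z$.

Suppose $z,z'\in\mathcal Z$ first differ in position $l$. By (4.5), the intervals of radius $\omega_q/4$ about $\langle z\rangle$ and $\langle z'\rangle$ are at distance at least
$$\omega_l(1-2/\Gamma)-\omega_q/2\ge\omega_l/4.$$
By Lemma 4(a), the vectors $\Delta_{n,\pi}(z)$ and $\Delta_{n,\pi}(z')$ agree in positions $1,\dots,l$. Therefore
$$\big|\langle\Delta_{n,\pi}(z)\rangle-\langle\Delta_{n,\pi}(z')\rangle\big|\le2\omega_l/\Gamma=\eta\,\omega_l/4.$$
So the function equal to $\langle\Delta_{n,\pi}(z)\rangle$ on the interval about $\langle z\rangle$ is $\eta$-Lipschitz on the union of these intervals.

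Extend this function linearly between neighboring intervals and by constants outside them. Convolve it with a smooth probability density supported in $[-\omega_q/8,\omega_q/8]$. The result is a smooth function $\phi_{n,\pi}$ with $|\phi_{n,\pi}'|\le\eta$ and
$$\phi_{n,\pi}=\langle\Delta_{n,\pi}(z)\rangle\quad\text{on}\quad\mathcal I_z:=\langle z\rangle+[-\omega_q/8,\omega_q/8].$$

For real $x$, put
$$\Phi_{n,\pi}(x)=\beta x+\beta^{n+1}\phi_{n,\pi}(\beta^{-n}x).$$
By (4.3) and the definition of $\beta$, both $\beta$ and $\Phi_{n,\pi}'$ lie in $[1-\mu L,\,1-(1-\delta)\mu L]$. Moreover, whenever $|v|\le\omega_q/8$,
$$\Phi_{n,\pi}\big(\beta^n(\langle z\rangle+v)\big)=\beta^{n+1}\big(\langle z+\Delta_{n,\pi}(z)\rangle+v\big). \tag{4.6}$$

*Step 3: the recursion.* The coordinates take turns of $N$ steps each. Let the clock have period $dN$, and write $\xi^+=(\xi+1)\bmod dN$.

Write a clock value as $\xi=(j-1)N+n$, with $1\le j\le d$ and $0\le n<N$. Let $\Psi_{\xi,y}:\mathbb R^d\to\mathbb R^d$ apply $\Phi_{n,\pi}$, with $\pi=\pi_{n\bmod k}(y)$, to coordinate $j$, and multiply the other coordinates by $\beta$. With $\mathbf e_1$ the first unit vector, define $f$ by
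$$x+\mu f(x,\xi,y)=\xi^+\mathbf e_1+\Psi_{\xi,y}(x-\xi\mathbf e_1). \tag{4.7}$$
The shifts along $\mathbf e_1$ will let the readout recover the clock.

Each component of $f$ depends only on the corresponding component of $x$, with derivative in $[-L,-(1-\delta)L]$. Thus $f=-\nabla_xF$ for a separable smooth $F$ with the required Hessian bounds. Only finitely many such functions occur.

*Step 4: a reference trajectory.* Start a trajectory $\bar x$ at the origin at the first time the clock reads zero. We claim that each coordinate of $\bar x-\xi\mathbf e_1$ begins each of its turns with absolute value at most $\omega_q/8$.

This holds at its first turn, when the coordinate is zero. Suppose it begins a turn at a value $v$ with $|v|\le\omega_q/8$. By (4.6), after $n\le N$ steps it equals $\beta^n(\langle z^{(n)}\rangle+v)$, where $z^{(n)}$ is driven by the inputs of that turn. This has absolute value at most $\beta^n/8$. After $(d-1)N$ further steps, its next turn begins at an absolute value of at most $\beta^{dN}/8\le\omega_q/8$. This proves the claim.

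*Step 5: the readout.* After a step with clock value $\xi=(j-1)N+n$, the reference trajectory lies in
$$\mathcal K_{\xi,z}=\{\xi^+\mathbf e_1+v:\ \|v\|_\infty\le1/8,\ v_j\in\beta^{n+1}\mathcal I_z\}$$
with $z=z^{(n+1)}$. As $(\xi,z)$ varies, these are finitely many pairwise disjoint compact sets. Define $g=O_n(z)$ on $\mathcal K_{\xi,z}$. Extend each component of $g$ to a Lipschitz function on $\mathbb R^d$, and project onto $\mathcal A$.

By stationarity, Lemma 4(c), and (4.4), the mean loss of the reference trajectory over each turn is at most $e+\delta$. The maps (4.7) are uniform strict contractions, so the trajectory from any $x_0$ approaches the reference trajectory geometrically. Since $g$ is Lipschitz and $\ell$ is uniformly continuous, the two have the same long-run error. □

*Proof of Theorem 1(ii).* Lemma 3 gives a machine with rate less than $C$ and error less than $D(C)+\delta/2$. Apply Proposition 2 with $\delta/2$. □

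**Remark 3** For the quadratic loss, extra coordinates can take the place of the readout. Build $(f,g)$ for a constant $L'$ slightly below $L$, and rescale $x$ so that $g$ has Lipschitz constant at most $\mu(L-L')/2$. Append
$$w_{n+1}=g(x_{n+1})+(1-\mu L')\big(w_n-g(x_n)\big).$$
The pair $(x_n,w_n)$ obeys a recursion of the form (2.3) with an $L$-Lipschitz update, and $w_n-g(x_n)\to0$. Thus a block of the iterate itself does the tracking.

## 5 Noisy observations

Theorem 1(i) covers observations corrupted by independent noise, because that noise can be included in $\xi_n$. The bound need not be attainable when $f$ is denied access to $\theta_n$. This section gives the exact value in that case for nonexpansive iterations.

**(A4)** For every $\xi$ and $y$, the map $x\mapsto x+\mu f(x,\xi,y)$ is $1$-Lipschitz.

Since $\mu L<1$, condition (A4) holds for stochastic gradient descent on convex functions with $L$-Lipschitz gradients. It therefore holds for LMS with regressors of squared norm at most $L$, and for every $\delta$-gradient algorithm.

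Under (A3), let $D_{\rm rev}(c)$ be the infimum of the errors of machines with rate at most $c$. Concatenating machines of equal length shows that this bounded nonincreasing function is midpoint convex. It is therefore convex, and continuous on $(0,\infty)$.

**Theorem 2** *Assume* (A3), *and let $d\ge1$ and $0<\mu L<1$. Every algorithm satisfying* (A2) *and* (A4) *has $\liminf_T\mathcal E_T\ge D_{\rm rev}(C)$. For every $\delta\in(0,1)$, some $\delta$-gradient algorithm has $\limsup_T\mathcal E_T\le D_{\rm rev}(C)+\delta$.*

*Proof* The second assertion follows from Proposition 2 and the continuity of $D_{\rm rev}$. For the first, we turn the given algorithm into a machine of length $T$.

Choose $\sigma>0$ with $\sigma':=2\sqrt d\,\sigma/(1-\lambda)\le1$. Let $\mathcal Q_n$ be the partition of $\mathbb R^d$ into half-open lattice cubes of side $\sigma\lambda^n$. Let $S_n$ consist of the cubes of $\mathcal Q_n$ that meet the closed ball of radius $T+1$ about the origin. For fixed $\sigma$,
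$$\max_{n\le T}\log|S_n|\le TC+O(\log T). \tag{5.1}$$

Put $\Phi(x)=x+\mu f(x,\xi,y)$. Call $\mathsf Q'\in\mathcal Q_{n+1}$ a neighbor of $\mathsf Q\in S_n$ if $\Phi(\mathsf Q)\cap\mathsf Q'$ has positive volume. Since $\Phi^{-1}$ is $\lambda^{-1}$-Lipschitz, $\Phi$ multiplies volumes by at least $\lambda^d$. Thus any $j$ cubes of $S_n$ have at least $j$ neighbors.

By Hall's marriage theorem, some injection $S_n\to\mathcal Q_{n+1}$ sends every cube to a neighbor. There are countably many candidate injections, and each is admissible on a measurable set of $(\xi,y)$. Choosing the first admissible one gives a measurable selection.

Identify every $S_n$ with a subset of one set $S$ of size $\max_{n\le T}|S_n|$. Restrict each injection to the cubes that it maps into $S_{n+1}$, and extend it to a permutation of $S$. Start at the cube containing $x_0$, and output $g$ at the center of the current cube. Make arbitrary fixed choices wherever these rules are undefined. For each value of $\Xi$, this defines a machine.

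Let $c_n$ be the center of the current cube. While the machine follows the injections, some point of its current cube is mapped by $\Phi$ into its next cube. By (A4),
$$|c_{n+1}-x_{n+1}|\le|c_n-x_n|+\sqrt d\,\sigma\lambda^n.$$
Since $|c_0-x_0|\le\sqrt d\,\sigma$, these distances stay at most $\sigma'$. On the event $\max_{n\le T}|x_n|\le T$, induction shows that every cube produced lies in the corresponding $S_n$. On that event, the machine follows the injections throughout.

By (A2)(c) and a union bound, the event has probability $1-O(1/T)$. With $\chi$ as in (3.4), the error of the machine, averaged over $\Xi$, is at most $\mathcal E_T+\chi(\sigma')+O(1/T)$. Since $\Xi$ is independent of the data, some fixed value of $\Xi$ does as well. By (5.1),
$$D_{\rm rev}\big(C+O(T^{-1}\log T)\big)\le\mathcal E_T+\chi(\sigma')+O(1/T).$$
Let $T\to\infty$ and then $\sigma\to0$. □

Within this class, dimension and step size are thus exactly interchangeable, whatever the stationary observation model. The theorem also gives a condition under which SA matches Bayesian filtering, with which it is contrasted in [17, Sect. 1.2].

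**Corollary 1** *Assume* (A3), *with $\{y_n\}$ ergodic, finite-valued, and of entropy rate at most $C$. Then the optimal error in Theorem 2 equals the steady-state Bayes error*
$$e_B=E\min_{a\in\mathcal A}E[\ell(\theta_0,a)\mid y_0,y_{-1},\dots].$$

*Proof* No machine has error below $e_B$. Fix $c>C$. By the Shannon–McMillan theorem, there are sets of at most $e^{kc}/(k+1)$ words of length $k$ whose probabilities tend to one. Let $S$ be the set of their prefixes, including the empty word.

Appending a given letter is injective. Its restriction to the prefixes that it keeps in $S$ therefore extends to a permutation of $S$. Start at the empty word, and output the Bayes decision for the stored prefix. By martingale convergence, the error of this machine tends to $e_B$ as $k\to\infty$. Thus $D_{\rm rev}(c)=e_B$, and we may let $c\downarrow C$. □

## 6 Examples and discussion

### 6.1 The tracking threshold and a comparison with LMS

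**Corollary 2** *Assume* (A1), *and use the quadratic loss with distinct $a_1,\dots,a_{m_0}$. The infimum of the long-run error over algorithms* (2.3) *satisfying* (A2) *is zero if and only if*
$$d\log\frac1{1-\mu L}\ \ge\ \bar H:=-\sum_{i,j}\nu_ip_{ij}\log p_{ij}.$$

*Proof* The choice $U=a_{\theta_0}$ has zero loss and information $H(\theta_0\mid\theta_1)=\bar H$.

Conversely, suppose $D(C)=0$. Along a sequence of channels feasible in (2.2), the nearest $a_i$ to $U$ identifies $\theta_0$ with probability tending to one. Fano's inequality gives $H(\theta_0\mid U)\to0$. Hence
$$C\ge I(\theta_0;U\mid\theta_1)\ge\bar H-H(\theta_0\mid U)\to\bar H.$$
Theorem 1 completes the proof. □

Consider the matrix $P+\varepsilon Q$ of [17], with $m_0\ge2$. Its entropy rate tends to $\bar H(P)>0$ as $\varepsilon\to0$. The least dimension that permits arbitrarily accurate tracking is therefore asymptotic to $\bar H(P)/(\mu L)$ as $\mu,\varepsilon\to0$, whatever their ratio.

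If instead $P=I$ and $Q$ is irreducible, then $\bar H\sim\varepsilon\log(1/\varepsilon)\sum_i\nu_i|q_{ii}|$. In a fixed dimension, the critical step size is then of order $\varepsilon\log(1/\varepsilon)$.

For a symmetric two-state chain, the whole error curve is explicit.

**Corollary 3** *Let $\theta_n\in\{-1,1\}$ be stationary and flip with probability $p\in(0,1)$. Let $\ell(\theta,a)=(a-\theta)^2$ and $\mathcal A=[-1,1]$. Put $\rho=1-2p$ and*
$$\psi(v)=\sum_{j\ge1}\frac{(1-\rho^{2j})\,v^j}{2j(2j-1)},\qquad0\le v\le1.$$
*The optimal error in Theorem 1 is $1-\psi^{-1}(C)$ if $C<\psi(1)=\bar H$, and it is zero otherwise.*

*Proof* For a test channel, let $Y=E[\theta_0\mid U]$. Then $E[\theta_1\mid U]=\rho Y$, and the loss is at least $1-EY^2$.

A sign variable with mean $y$ has entropy $\log2-\sum_{j\ge1}y^{2j}/(2j(2j-1))$. Consequently
$$I(\theta_0;U\mid\theta_1)=I(\theta_0;U)-I(\theta_1;U)=E\psi(Y^2)\ge\psi(EY^2),$$
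by convexity of $\psi$. Since $\psi$ is increasing, this gives the lower bound on $D(C)$.

For any $v\in[0,1]$, let $U=\sqrt v\,\theta_0$ with probability $(1+\sqrt v)/2$, and $U=-\sqrt v\,\theta_0$ otherwise. This channel has information $\psi(v)$ and loss $1-v$. □

Compare this with the noise-free LMS recursion $x_{n+1}=x_n+\mu(\theta_n-x_n)$, for which $d=L=1$. In steady state,
$$E\theta_nx_{n+1}=\frac\mu{1-\lambda\rho},\qquad Ex_{n+1}^2=\frac{\mu^2}{1-\lambda^2}\cdot\frac{1+\lambda\rho}{1-\lambda\rho}.$$
The best linear rescaling of the iterate therefore has error
$$e_{\rm LMS}=1-\frac{1-\lambda^2}{1-\lambda^2\rho^2},$$
and clipping the estimate to $[-1,1]$ cannot increase it. There are two contrasting regimes.

- **Fast switching.** Fix $p$ and let $\mu\to0$. Both $e_{\rm LMS}$ and $D(C)$ equal $1-2\mu/(1-\rho^2)+O(\mu^2)$. No scalar algorithm satisfying (A2) with $L=1$ improves on rescaled LMS to first order.
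- **Matched time scales.** Let $p=\varepsilon$ and $\mu=\kappa\varepsilon$, with $\varepsilon\to0$. Then $e_{\rm LMS}\to2/(2+\kappa)$. Also $\psi(v)/\varepsilon\to2\sqrt v\,\operatorname{artanh}\sqrt v$ for $v<1$. Hence $D(C)\to1-y_\kappa^2$, where $y_\kappa\in(0,1)$ solves
$$y_\kappa\log\frac{1+y_\kappa}{1-y_\kappa}=\kappa.$$
As $\kappa\to\infty$, this limit is asymptotic to $4e^{-\kappa}$.

### 6.2 Discussion and extensions

Under (A1) and (A2), the tracking limit suggested in [17] has the exact value $D(C)$. The same value results if one allows only gradient algorithms with condition number arbitrarily close to one. Stronger smoothness or convexity assumptions of this kind therefore cannot improve the lower bound.

The algorithms of Sect. 4 establish sharpness and are not meant for implementation. Their periods are very long, their readouts need very high precision, and their update functions depend on $\mu$. The last point is why they are consistent with the averaging theorem of [17]. Their clock is bounded, stationary, and ergodic, as that theorem requires, but it is not mixing.

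Three questions remain open here. The first is the optimal error of updates $f(x,\theta)$ that use neither a clock nor noise. The second is whether (A4) can be removed from Theorem 2, and whether $D_{\rm rev}$ has a simpler form for general hidden Markov observations. The third is how quickly $D(C)$ can be approached when the period and the precision are bounded.

## References

1. Aishwarya, G., Li, D.: The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664 (2024)
2. Barato, A.C., Hartich, D., Seifert, U.: Efficiency of cellular information processing. New J. Phys. **16**, 103024 (2014)
3. Chen, S.W., Limmer, D.T.: Entropy production bounds the accuracy of computation in Markov networks. arXiv:2608.23764 (2026)
4. Cover, T.M., Thomas, J.A.: Elements of information theory, 2nd edn. Wiley, Hoboken (2006)
5. Duda, J.: Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding. arXiv:1311.2540 (2013)
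6. Feng, D.-J., Hu, H.: Dimension theory of iterated function systems. Commun. Pure Appl. Math. **62**, 1435–1500 (2009)
7. Khodadadian, S.: Stochastic tracking of drifting affine fixed points. arXiv:2610.25699 (2026)
8. Kim, M.: Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703 (2026)
9. Krohn, K., Rhodes, J.: Algebraic theory of machines. I. Trans. Am. Math. Soc. **116**, 450–464 (1965)
10. Kushner, H.J., Yin, G.: Stochastic approximation and recursive algorithms and applications, 2nd edn. Springer, New York (2003)
11. Lax, P.D.: Approximation of measure preserving transformations. Commun. Pure Appl. Math. **24**, 133–135 (1971)
12. Nair, G.N., Evans, R.J.: Stabilizability of stochastic linear systems with finite feedback data rates. SIAM J. Control Optim. **43**, 413–436 (2004)
13. Sahu, S., Hogan, C.J., Wells, M.T.: On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238 (2026)
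14. Steinberg, Y.: Coding and common reconstruction. IEEE Trans. Inform. Theory **55**, 4995–5010 (2009)
15. Still, S., Sivak, D.A., Bell, A.J., Crooks, G.E.: Thermodynamics of prediction. Phys. Rev. Lett. **109**, 120604 (2012)
16. Townsend, J., Bird, T., Barber, D.: Practical lossless compression with latent variables using bits back coding. In: International Conference on Learning Representations (2019)
17. Yin, G., Ion, C., Krishnamurthy, V.: How does a stochastic optimization/approximation algorithm adapt to a randomly evolving optimum/root with jump Markov sample paths. Math. Program., Ser. B, DOI 10.1007/s10107-007-0145-1
18. Yin, G., Krishnamurthy, V.: LMS algorithms for tracking slow Markov chains with applications to hidden Markov estimation and adaptive multiuser detection. IEEE Trans. Inform. Theory **51**, 2475–2490 (2005)
19. Yin, G., Krishnamurthy, V., Ion, C.: Regime switching stochastic approximation algorithms with application to adaptive discrete stochastic optimization. SIAM J. Optim. **14**, 1187–1215 (2004)
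20. Strict stability limits reliable counting with test-time gradient updates. Preprint, arXiv:2612.10530 (2026)
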